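# The mirror effect determines the minimax risk of structured selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a formula for the minimax risk in the normal signal-plus-noise model over an arbitrary solid orthosymmetric set Θ, that is, under any structural assumption preserved when coefficients are reduced in absolute value. The classical benchmark is the worst error of an oracle selection, $K=\sup_{\mu\in\Theta}\sum_i\min(\mu_i^2,\sigma^2)$, which may miss the minimax risk by a logarithmic factor. Replacing the noise level by the noise itself gives $M=E\sup_{\mu\in\Theta}\sum_i\min(\mu_i^2,\varepsilon_i^2)$, which extends the mirror correction of Mallows' Cp. The minimax risk always lies within universal constant factors of $M$. Whenever it is of larger order than $K$, it equals $(1+o(1))M$, with a remainder of optimal order. No convexity or permutation symmetry is needed. The exact constant is attained by least squares after selection with an information criterion, also when the structure has to be finetuned from the data. The formula extends to nearly orthogonal high-dimensional designs.

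**Keywords**

Minimax risk; Structured sparsity; Orthosymmetric set; Information criterion; Mirror effect

## 1 Introduction

High-dimensional estimation relies on assumptions about the coefficients. The non-zeros may be few, come in groups, or follow a tree or a graph. Their magnitudes may be limited by a weighted or mixed norm. Most such assumptions remain true when a coefficient is replaced by one of smaller absolute value. The parameter set is then called solid and orthosymmetric. The smallest prediction error attainable over that set measures what the structure is worth.

A general answer is provided by the ideal risk, the error of an oracle that knows which coefficients exceed the noise level. It gives the minimax risk up to a constant for quadratically convex sets [8], but in general only up to a factor $\log n$ [5]. Logarithmic factors also appear in recent work on general orthosymmetric sets [12]. Local metric entropy characterises the risk up to constants for convex and star-shaped sets [18, 22], and fast near-optimal estimators exist for symmetric norm balls [19]. Exact constants are known for particular sets. These include ellipsoids [21] and, in the sparse regime, nearly black vectors [7], $\ell_p$ balls [6] and weak $\ell_p$ balls [13]. The sparse constants are attained adaptively by false discovery rate thresholding and related penalties [1, 24, 26]. For general structures, penalties built from code lengths give upper bounds [3, 4, 10], and lower bounds are supplied case by case, as in [15].

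The starting point here is the mirror effect of Jansen [11], developed for structured selection by Marquis and Jansen [16]. A data-driven selection picks up the part of the noise that best resembles a signal, while an oracle does not. These authors use the difference to correct Mallows' Cp for a given procedure, which [16] describes through random hard thresholds.

The main result of this paper is that the same effect, measured on pure noise, determines the best performance of all estimators. For every solid orthosymmetric set, the expected energy of the largest part of the noise that belongs to the set is the minimax risk up to universal constants. It is asymptotically equal to the minimax risk whenever that risk is of larger order than the ideal risk. A second result is that an information criterion, and hence a random hard threshold rule, attains this exact value.

Several ingredients have precedents. Barvinok and Samorodnitsky [2], extending work of Talagrand [25], showed that the expected maximal random weight in a family of $k$-sets estimates the logarithm of its size. Lemma 3.3 is a counterpart for sets that constrain magnitudes as well as locations, where counting is no longer enough. The lower bounds use the information inequality for sub-Gaussian variables [23] and the passage from a small divergence to a large Bayes risk found in work on all-or-nothing transitions [20]. Our prior is a continuous relative of the spread measures in [17].

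Section 2 defines the mirror of a structure. Section 3 states the main result, Proposition 3.1, and constructs the criterion. Section 4 evaluates the formula for grouped variables, and Section 5 treats regression designs. Section 6 contains examples. The longer proofs are in the appendices.

## 2 The mirror of a structure

### 2.1 The regression model

Consider

$$Y=\mu+\varepsilon=X\beta+\sigma Z,\qquad \beta\in\Theta\subset\mathbb R^m, \tag{1}$$

with a non-random $n\times m$ design $X$. Until Section 5 we take $X=I$, so that $\mu=\beta$. Prediction errors are not divided by $n$. The minimax risk is

$$R=\inf_{\widehat\mu}\sup_{\mu\in\Theta}E\|\widehat\mu-\mu\|^2,$$

where the infimum runs over all estimators.

For an index set $A$, the vector $y_A$ agrees with $y$ on $A$ and is zero elsewhere. Thus $Y_A$ is the least squares estimator in model $A$. We write $a\wedge b=\min(a,b)$, and $C$ denotes a universal constant whose value may change. All proofs take $\sigma=1$, which is possible by rescaling.

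### 2.2 Selection by an oracle and selection by the noise

The oracle selects $S_\mu=\{i:|\mu_i|\ge\sigma\}$. Its worst prediction error is

$$K=\sup_{\mu\in\Theta}E\|Y_{S_\mu}-\mu\|^2=\sup_{\mu\in\Theta}\sum_i\mu_i^2\wedge\sigma^2 .$$

**Definition 2.1** *The mirror of Θ is*

$$M=E\sup_{\mu\in\Theta}\sum_i\mu_i^2\wedge\varepsilon_i^2. \tag{2}$$

To explain the name, let Θ consist of all vectors supported in some member of a family of $k$-sets. Then $K=k\sigma^2$ and $M=E\max_S\|\varepsilon_S\|^2$. Hence $M/\sigma^2$ is the number of degrees of freedom of structured best $k$ selection at $\mu=0$. The difference $(M-K)/n$ is the mirror correction $m_k$ of [16, Equation (7)] at that point. Definition 2.1 also allows the structure to limit how much of each noise component can be fitted.

## 3 The minimax risk in structured signal-plus-noise models

### 3.1 The model and assumptions

We assume the following.

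**(A1)** The vector $Z$ is standard normal and σ is known.

**(A2)** If $\mu\in\Theta$ and $|\nu_i|\le|\mu_i|$ for all $i$, then $\nu\in\Theta$. Moreover, Θ contains a non-zero vector.

The set need not be convex, bounded or closed. The family $\mathcal F=\{S_\mu:\mu\in\Theta\}$ is closed under taking subsets, and its members have at most $K/\sigma^2$ elements.

We have $a\wedge Z_1^2\ge(a\wedge1)(1\wedge Z_1^2)$ for $a\ge0$, and $E(1\wedge Z_1^2)=0.516\ldots$, so $K\le2M$. Put

$$L=\log(2eM/K)\ge1,\qquad \Delta=\sqrt{MKL}.$$

The inequality $\log x\le x-1$, applied to $2M/K$ and to $\sqrt{M/K}$, gives

$$KL\le 2M,\qquad KL\le2\sqrt{MK}. \tag{3}$$

If $K<\sigma^2$, then $\|\mu\|^2\le K$ throughout Θ, and so $M\le K$. Therefore $M/K\to\infty$ implies $M/\sigma^2\to\infty$.

### 3.2 The main result

**Proposition 3.1 (main result)** *Under (A1) and (A2), in every dimension,*

$$\max\left\{\frac M4,\;M-17\Delta\right\}\;\le\;R\;\le\;M+C\sqrt{MK}. \tag{4}$$

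The lower bounds are proved in Appendix A. The prior is obtained by drawing an independent noise vector, keeping its largest part that belongs to Θ, and shrinking that part. The upper bound follows from Proposition 3.5 below. Section 6 shows that the order of Δ cannot be improved.

**Corollary 3.2** *It always holds that $M/4\le R\le CM$. Along any sequence of dimensions, noise levels and sets satisfying (A1) and (A2), we have $R/K\to\infty$ if and only if $M/K\to\infty$. In that case*

$$R/M\to1.$$

**Proof.** The first statement follows from (4) and $K\le2M$, and it implies the equivalence. If $M/K\to\infty$, both remainders in (4) are $o(M)$. □

### 3.3 An information criterion attaining the bound

The criterion is built from a random model that covers every signal in Θ reasonably often.

**Lemma 3.3** *There is a probability distribution $q$ on $\mathcal F$ such that, for all $\mu\in\Theta$,*

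$$\sum_{S'\in\mathcal F}q(S')\exp\left(-\frac{\|\mu_{S_\mu\setminus S'}\|^2}{2\sigma^2}\right)\ge\exp\left(-\frac{M+7KL}{2\sigma^2}\right). \tag{5}$$

The proof is in Appendix B. The constraints (5) are linear in $q$ and do not involve the data. Define

$$Q(A)=\sum_{S'\supseteq A}q(S'),\qquad \ell(A)=-2\sigma^2\log Q(A).$$

Group the terms in (5) by the value of $S'\cap S_\mu$, for which there are at most $2^{K/\sigma^2}$ possibilities. It follows that every $\mu\in\Theta$ has a subset $A^*\subseteq S_\mu$ with

$$\|\mu_{S_\mu\setminus A^*}\|^2+\ell(A^*)\le M+9KL. \tag{6}$$

**Definition 3.4** *For $0<\delta\le1/4$, let $\widehat A$ minimise*

$$\Lambda(A)=\|Y-Y_A\|^2+\operatorname{pen}(A),\qquad \operatorname{pen}(A)=\frac{\ell(A)+2\sigma^2|A|/\delta}{1-2\delta}. \tag{7}$$

*Ties are broken in a fixed order.*

**Proposition 3.5** *With $\delta=\sqrt{K/(32M)}$, every $\mu\in\Theta$ satisfies*

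$$E\|Y_{\widehat A}-\mu\|^2\le M+C\sqrt{MK},\qquad E\|Y_{\widehat A\setminus S_\mu}\|^2\le17\sqrt{MK}.$$

The proof is in Appendix C. By the second bound, the false positives carry a vanishing fraction of the minimax risk when $M/K\to\infty$.

### 3.4 The selection as a random threshold

For any penalty, let $T_i\in[0,\infty]$ be given by

$$T_i^2=\Big[\min_{A\ni i}\big\{\operatorname{pen}(A)-\|Y_{A\setminus\{i\}}\|^2\big\}-\min_{A\not\ni i}\big\{\operatorname{pen}(A)-\|Y_A\|^2\big\}\Big]_+ .$$

This threshold depends on the other observations only. Almost surely, $i\in\widehat A$ if and only if $|Y_i|>T_i$. The random thresholds of [16], followed by least squares without shrinkage, therefore suffice for exact asymptotic minimaxity whenever $R/K\to\infty$.

### 3.5 Finetuning the structure

Let $\Theta_1,\Theta_2,\ldots$ satisfy (A2), with corresponding quantities $K_j$ and $M_j$. Put

$$\bar K_j=K_j+\sigma^2\log(ej),\qquad \bar M_j=M_j+\sigma^2\log(ej),$$

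and form $\bar L_j$ and $\bar\Delta_j$ from these as in Section 3.1. Let $\Lambda_j$ be the criterion (7) for $\Theta_j$ with parameter $\delta_j$, where

$$\delta_j=\sqrt{\frac{\bar K_j\bar L_j}{32\bar M_j}}\le\frac14,\qquad c_j=\frac{8\bar K_j}{\delta_j}\log\frac2{\delta_j}.$$

**Proposition 3.6** *Let $(\widehat\jmath,\widehat A)$ minimise $\Lambda_j(A)+c_j$. Then, for every $j$,*

$$\sup_{\mu\in\Theta_j}E\|Y_{\widehat A}-\mu\|^2\le M_j+C\bar\Delta_j.$$

The minimum exists because $c_j\to\infty$. The proof is in Appendix C.

**Corollary 3.7** *For any nested family of sets satisfying (A2), there is a single information criterion whose worst prediction error over each member is $(1+o(1))R$, uniformly as the member's ratio $M/K$ tends to infinity.*

**Proof.** For integers $1\le a\le2b$, take the union of all members with $K\le a$ and $M\le b$. Each finite subset of this union lies in one member. By monotone convergence over a countable dense subset, the union also has $K\le a$ and $M\le b$.

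List the non-empty unions by increasing $b$. A given member then lies in some $\Theta_j$ with $K_j\le K+1$, $M_j\le M+1$ and $j\le(M+2)^2$. If $M/K\to\infty$, then $\bar\Delta_j=o(M)$. Now apply Proposition 3.6 and Corollary 3.2. □

An unknown radius or an unknown number of active groups thus costs nothing at first order.

## 4 The minimax risk in models with group structure

### 4.1 Evaluating the mirror under symmetry

Let Γ be a group of coordinate permutations leaving Θ invariant. Write $N_A$ for the number of distinct images of $A$ under Γ, and $N$ for the number of orbits in $\mathcal F$. Define

$$V=\sup_{\mu\in\Theta}\min_{A\subseteq S_\mu}\left\{\|\mu_{A^c}\|^2+2\sigma^2\log N_A\right\}.$$

**Proposition 4.1** *It holds that $M-KL-2\sigma^2\log N\le V\le M+12KL$.*

**Proof.** Averaging $q$ over Γ preserves (5) and makes $Q$ constant on orbits. Since $\sum_AQ(A)\le2^K$, we get $2\log N_A\le\ell(A)+2K\log2$. Together with (6) and $\|\mu_{S_\mu^c}\|^2\le K$, this proves the upper bound.

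For the lower bound, put $\eta=K/(2M)\le1$. Using the minimising set $A$ for each μ gives

$$(1-\eta)\sup_{\mu\in\Theta}\sum_i\mu_i^2\wedge Z_i^2\le V+\max_{A\in\mathcal F}\left\{(1-\eta)\|Z_A\|^2-2\log N_A\right\}.$$

By Jensen's inequality, the expected maximum is at most

$$2\log\sum_{A\in\mathcal F}\eta^{-|A|/2}/N_A\le K(L-1)+2\log N.$$

The left side of the previous display has expectation $M-K/2$, which completes the proof. □

For the full permutation group, $N_A=\binom n{|A|}$, and one finds the familiar expression $2\sigma^2k\log(n/k)$ for sparse vectors.

### 4.2 Sparse groups

Split μ into $r$ groups $\mu_j=(\mu_{j1},\ldots,\mu_{jw})$ of size $w$. Suppose that Θ is invariant under permutations of the groups and under permutations within each group. This covers mixed $\ell_p(\ell_q)$ balls, the balls of the group lasso and sparse group lasso penalties, and their intersections with sparsity constraints.

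An orbit is determined by the numbers of selected elements per group, that is, by an integer partition. Hence $N\le2^{K/\sigma^2}$, and Propositions 3.1 and 4.1 give $|R-V|\le C\Delta$. For very sparse signals this takes a simple form.

**Corollary 4.2** *Let*

$$V_0=\sup_{\mu\in\Theta}\sum_{j=1}^r\min\Big\{\|\mu_j\|^2,\;2\sigma^2\log r+\sum_{i=1}^w\mu_{ji}^2\wedge(2\sigma^2\log w)\Big\}.$$

*If $r,w\to\infty$, $\log(K/\sigma^2)=o(\log(r\wedge w))$ and $V_0/K\to\infty$, then $R/V_0\to1$.*

**Proof.** Eventually $K\ge1$, since otherwise $V_0\le K$. If $A\in\mathcal F$ meets $g$ groups, then

$$(r/K)^g(w/K)^{|A|}\le N_A\le r^gw^{|A|}.$$

Replacing $\log N_A$ by $g\log r+|A|\log w$ therefore changes $V$ by a factor $1+o(1)$. The restriction $A\subseteq S_\mu$ can then be dropped, because $2\log w\ge1$. Minimising group by group gives $V_0$.

By (3) and Proposition 4.1, $V\le25M$. Hence $M/K\to\infty$, and $R$, $M$ and $V$ are asymptotically equivalent. □

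## 5 The minimax risk beyond the signal-plus-noise setting

Return to (1) with a general design. The quantities $K$, $M$ and $\mathcal F$ are still those of Θ in the $m$-dimensional signal-plus-noise model. Let

$$R_X=\inf_{\widehat\mu}\sup_{\beta\in\Theta}E\|\widehat\mu-X\beta\|^2.$$

We consider a sequence of problems with the following properties.

**(A3)** For some $\rho\to0$, we have $\big|\|Xb\|^2-\|b\|^2\big|\le\rho\|b\|^2$ whenever $b$ is supported in a union of three members of $\mathcal F$.

**(A4)** The coefficients below the noise level satisfy $\sup_{\beta\in\Theta}\|X\beta_{S_\beta^c}\|^2=o(M)$.

With $k=\lceil K/\sigma^2\rceil$, Assumption (A3) follows from a vanishing restricted isometry constant of order $3k$, which allows $m\gg n$. Splitting the sorted coefficients into blocks of size $k$ then gives $\|Xb\|\le\sqrt{1+\rho}\,(\|b\|+\|b\|_1/\sqrt k)$. So (A4) also holds if $M/K\to\infty$ and $\|\beta_{S_\beta^c}\|_1=O(\sigma k)$ on Θ.

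**Proposition 5.1** *Under (A1)–(A4), if $M/K\to\infty$, then $R_X/M\to1$.*

The proof is in Appendix D. The upper bound applies criterion (7) to a debiased pilot estimator.

## 6 Illustrations

**Groups with limited magnitudes.** Let $r=w\to\infty$ and $\lambda=\sigma\sqrt{2\log w}$. Allow at most $l\ge1$ non-zero groups, where $\log l=o(\log w)$, and impose $\|\mu_j\|_1\le x\lambda$ for a fixed $x>0$. Then $K\le lx\sigma\lambda$. A group with absolute values $\lambda\nu_i$ contributes to $V_0/\lambda^2$ the amount

$$\sum_i\nu_i^2\wedge1+\min\Big\{1,\sum_i(\nu_i^2-1)_+\Big\}.$$

Moving all the excesses $(\nu_i^2-1)_+$ to the largest entry preserves this amount. By concavity of the square root, it does not increase the $\ell_1$ norm. It therefore suffices to maximise $\sum_i\nu_i^2$ subject to $\nu_1\le\sqrt2$, $\nu_i\le1$ for $i\ge2$, and $\sum_i\nu_i\le x$. Filling the entries in order is optimal. With $y=x-\sqrt2$, Corollary 4.2 gives

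$$\frac{R}{l\lambda^2}\to\begin{cases}x^2,&x\le\sqrt2,\\ 2+\lfloor y\rfloor+(y-\lfloor y\rfloor)^2,&x>\sqrt2.\end{cases}$$

The admissible supports are the same for every $x$, so counting them cannot produce this limit.

**The order of the remainder.** Let $\sigma=1$, and let Θ contain the vectors with at most one non-zero. Put $\lambda=\sqrt{2\log n}$ and $z=\sqrt{\log\lambda}$. Then $K=1$, and Proposition 4.1 gives $M=\lambda^2+O(\log\lambda)$. Thus Δ is of order $\lambda z$.

Under hard thresholding at λ, the zeros contribute $O(\lambda)$ to the risk. A coefficient of size $t$ contributes at most $1+t^2\Phi(\lambda-t)$, with Φ the standard normal distribution function. The last term is at most

- $(\lambda-z)^2$ for $t\le\lambda-z$,
- $\lambda^2\Phi(z)$ for $\lambda-z\le t\le\lambda$,
- $\lambda^2/2+O(\lambda)$ for $t\ge\lambda$.

All three are below $\lambda^2-\lambda z$ for large $n$. Hence $M-R\ge c\Delta$ for some $c>0$. Second order expansions for sparse means go back to Johnstone [14].

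**The dense case.** For $\Theta=[-\sigma,\sigma]^n$, the estimator $Y/2$ gives $R\le n\sigma^2/2$, while $M>0.516\,n\sigma^2$. The condition $M/K\to\infty$ can therefore not be dropped from the statement $R/M\to1$.

## 7 Conclusion

Under any solid orthosymmetric structure, the minimax risk is governed by the amount of pure noise that the structure can fit. This amount always gives the rate. It gives the exact constant whenever the minimax risk is of larger order than the oracle's error, and least squares after selection attains that constant adaptively.

The results assume normal noise with known variance. They make no claim of computational efficiency, since both (5) and (7) may involve exponentially many models.

# Appendices

## A Proof of the lower bounds in Proposition 3.1

Let ξ be standard normal and independent of $Z$. Fix $\gamma>0$. By monotone convergence over a countable dense subset, there is a finite $\Theta_0\subset\Theta$ whose expected maximum in (2) is at least $M-\gamma$. Let $\nu(\xi)$ be the first maximiser of $\sum_i\nu_i^2\wedge\xi_i^2$ in $\Theta_0$, and set $t_i=|\nu_i(\xi)|\wedge|\xi_i|$. Then $t$ is bounded and

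$$t\in\Theta,\qquad 0\le t_i\le|\xi_i|,\qquad M-\gamma\le E\|t\|^2\le M. \tag{8}$$

We bound two Bayes risks from below and then let $\gamma\to0$.

**The bound $M/4$.** Give the entries of $t/\sqrt2$ independent random signs, and call the result μ. For every $v$,

$$Ee^{v^T\mu}=E\prod_i\cosh(v_it_i/\sqrt2)\le E\prod_i\cosh(v_i\xi_i/\sqrt2)=e^{\|v\|^2/4}.$$

Let $\bar\mu=E(\mu\mid Y)$. The variational formula for the Kullback–Leibler divergence, with $v=2\bar\mu$, shows that the divergence of the posterior from the prior is at least $\|\bar\mu\|^2$. Its expectation is the mutual information $I(\mu;Y)$, so

$$E\|\bar\mu\|^2\le I(\mu;Y)\le E\|\mu\|^2/2.$$

The Bayes risk $E\|\mu\|^2-E\|\bar\mu\|^2$ is therefore at least $(M-\gamma)/4$.

**The bound $M-17\Delta$.** For any bounded random vector θ independent of $Z$, let $D(s)$ be the divergence of the law of $Y=\sqrt s\,\theta+Z$ from the standard normal law. Let $\operatorname{mmse}(s)=E\|\theta-E(\theta\mid Y)\|^2$, which is non-increasing in $s$.

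The mutual information equals $sE\|\theta\|^2/2-D(s)$, and its derivative is $\operatorname{mmse}(s)/2$ by [9]. Thus $2D'(s)=E\|\theta\|^2-\operatorname{mmse}(s)$ is non-negative and non-decreasing. For $0<\delta\le1/2$ this gives $\delta D'(1-2\delta)\le D(1-\delta)$. The prior $\sqrt{1-2\delta}\,\theta$ therefore has Bayes risk at least

$$(1-2\delta)E\|\theta\|^2-2D(1-\delta)/\delta. \tag{9}$$

Now choose

$$b=2\sqrt L,\qquad \theta_i=(t_i-b)_+,\qquad \delta=\sqrt{KL/(8M)},\qquad s=1-\delta.$$

By (3), $\delta\le1/2$. By (A2), the prior lies in Θ, and the support $S$ of θ has at most $K$ elements. Since $\|t-\theta\|^2\le b^2K$,

$$E\|\theta\|^2\ge M-\gamma-2b\sqrt{MK}=M-\gamma-4\Delta. \tag{10}$$

Let $(\theta',S')$ be an independent copy of $(\theta,S)$, with expectation $E'$. Then

$$D(s)=E\log E'\exp\Big(\sum_i\big(\sqrt s\,\theta_i'Y_i-s\theta_i'^2/2\big)\Big).$$

Condition on ξ and $Z_S$, and move the expectation over $Z_{S^c}$ inside the logarithm by Jensen's inequality. Each factor with $i\notin S$ has mean one. Each factor with $i\notin S'$ equals one. For the remaining factors use $xy-x^2/2\le y^2/2$. This yields

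$$D(s)\le E\log E'\exp\big(\|Y_{S\cap S'}\|^2/2\big). \tag{11}$$

Put $W_i=(|Z_i|-b/\sqrt2)_+$. For $i\in S$ we have $|Y_i|\le\sqrt s\,t_i+W_i$, because $s\ge1/2$. By (8),

$$\tfrac12\|Y_{S\cap S'}\|^2\le\tfrac s2\|\xi_{S'}\|^2+\sum_{i\in S}\big(t_iW_i+W_i^2/2\big).$$

Integrating the bound $P(|Z_i|>x)\le e^{-x^2/2}$ gives $EW_i^2\le2e^{-b^2/4}=K/(eM)\le1$. The last sum does not involve $S'$, and its expectation is at most $K/\sqrt e+K/2$.

The set $S'$ is independent of ξ, so $EE'\exp(s\|\xi_{S'}\|^2/2)\le\delta^{-K/2}$. Apply Jensen's inequality once more in (11). As $\log(1/\delta)\le L$, we obtain

$$D(1-\delta)\le K/\sqrt e+K/2+KL/2\le2KL.$$

By (9) and (10),

$$R\ge M-\gamma-4\Delta-2\delta M-4KL/\delta\ge M-\gamma-17\Delta. \qquad\square$$

## B Proof of Lemma 3.3

Let μ have a finitely supported distribution π on Θ. Put $S=S_\mu$, and let $u_i=\mu_i^2/2$ on $S$ and $u_i=0$ elsewhere. Let $S'$ be an independent copy of $S$. We will show that

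$$E\exp\Big(-\sum_{i\notin S'}u_i\Big)\ge e^{-(M+7KL)/2}. \tag{12}$$

This suffices. For each π, some fixed $S'\in\mathcal F$ then achieves the same bound. By the minimax theorem for finite games, (5) can be satisfied on every finite subset of Θ. Compactness of the simplex on $\mathcal F$ gives one $q$ for all of Θ.

**An auxiliary experiment.** Let $\omega_1,\ldots,\omega_n$ be independent standard exponential variables, independent of μ. Define recursively

$$p_i=P(i\in S\mid W_1,\ldots,W_{i-1}),\qquad \tau_i=-\log p_i,\qquad W_i=\begin{cases}u_i+\omega_i,&u_i\le\tau_i,\\ \infty,&u_i>\tau_i.\end{cases}$$

Each $p_i$ is a fixed Borel function of the earlier outputs, with values in $[0,1]$. As reference measure for one output, take the standard exponential law plus a unit mass at ∞. Given $u$ and the earlier outputs, $W_i$ has density $e^{u_i}\mathrm I(u_i\le w<\infty)$ if $u_i\le\tau_i$, and $\mathrm I(w=\infty)$ otherwise.

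Let $f(w\mid u)$ be the product of these densities and $f(w)$ its average over π. We bound the mutual information

$$J=E\log\frac{f(W\mid u)}{f(W)}$$

from both sides.

**A lower bound on $J$.** Let $(u',S',W')$ be an independent copy of $(u,S,W)$. Jensen's inequality gives

$$e^{-J}\le E\frac{f(W)}{f(W\mid u)}=P\big(f(W'\mid u)>0\big).$$

The last event requires $W_i'\ge u_i$ for all $i$. Given $(u,u')$, the outputs $W_i'=\omega_i'$ with $i\notin S'$ are independent standard exponentials. Hence the left side of (12) is at least $e^{-J}$.

**An upper bound on $J$.** For any probability density $g$, we have $J\le E\log[f(W\mid u)/g(W)]$. Let the $i$th conditional density of $g$ be $1/(1+p_i)$ at finite values and $p_i/(1+p_i)$ at ∞. The $i$th log ratio is then $u_i\wedge\tau_i+\log(1+p_i)$. Since $\sum_iEp_i=E|S|\le K$,

$$J\le K+E\sum_iu_i\wedge\tau_i.$$

Put $U_i=W_i\wedge\tau_i$ and $H(v)=\max_u\sum_iu_i\wedge v_i$, the maximum running over the finitely many values of $u$. As $W_i\ge u_i$, we have $U_i\ge u_i\wedge\tau_i$. Therefore

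$$J\le K+EH(U). \tag{13}$$

**Comparison with pure noise.** For $x\ge0$, the event $U_i>x$ requires $p_i<e^{-x}$. It also requires either $i\in S$ or $\omega_i>x$. Thus

$$P(U_i>x\mid W_1,\ldots,W_{i-1})\le2e^{-x}. \tag{14}$$

Let $\eta=K/(2M)\le1$ and $h^2=\eta/(1+\eta)$, so that $(z+h)^2\le(1+\eta)z^2+1$. With φ the standard normal density and $z\ge0$,

$$P(|Z_i|>z)\ge2h\phi(z+h)\ge\frac{\sqrt\eta}{3}e^{-(1+\eta)z^2/2}.$$

Set $a=\log(6/\sqrt\eta)$ and $\widetilde U_i=a+(1+\eta)Z_i^2/2$, with $Z$ independent of the auxiliary experiment. By (14), the conditional law of $U_i$ is stochastically dominated by the law of $\widetilde U_i$.

The function $H$ is non-decreasing in each coordinate. Replacing $U_i$ by $\widetilde U_i$ in the order $i=n,\ldots,1$ therefore gives

$$EH(U)\le EH(\widetilde U)\le aK+(1+\eta)M/2.$$

The last step uses that each $u$ has at most $K$ non-zeros. With (13),

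$$2J\le M+\tfrac52K+K\log(36/\eta)\le M+7KL.$$

This proves (12). □

## C Proofs of Propositions 3.5 and 3.6

Fix any $\mu\in\mathbb R^n$, not necessarily in Θ, and put $S=S_\mu$. Define

$$G=\max_{A:\,Q(A)>0}\Big\{(1-\delta)\|Y_{A\setminus S}\|^2-\ell(A)+\ell(A\cap S)-2|A\setminus S|/\delta\Big\}.$$

Let $F=\widehat A\setminus S$. The inequality $\Lambda(\widehat A)\le\Lambda(\widehat A\cap S)$ reads

$$\ell(\widehat A)-\ell(\widehat A\cap S)+2|F|/\delta\le(1-2\delta)\|Y_F\|^2.$$

Consequently

$$\delta\|Y_F\|^2\le G. \tag{15}$$

We also have $\|Y_{\widehat A}-Y_S\|^2=\|Y_{\widehat A^c}\|^2-\|Y_{S^c}\|^2+2\|Y_F\|^2$. As the penalty is non-negative,

$$\|Y_{\widehat A}-Y_S\|^2\le\Lambda(\widehat A)-\|Y_{S^c}\|^2+2G/\delta. \tag{16}$$

Both (15) and (16) hold for every data vector.

For $i\notin S$ we have $|\mu_i|<1$, so

$$Ee^{(1-\delta)Y_i^2/2}=\delta^{-1/2}e^{(1-\delta)\mu_i^2/(2\delta)}\le e^{1/\delta}.$$

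Moreover $\sum_{A\supseteq B}Q(A)\le2^KQ(B)$ for every $B$, and $Q(B)>0$ implies $|B|\le K$. Grouping the sets $A$ by $B=A\cap S$ gives

$$Ee^{G/2}\le\sum_{A:\,Q(A)>0}\frac{Q(A)}{Q(A\cap S)}\le2^K\,\#\{B\subseteq S:|B|\le K\}. \tag{17}$$

If $\mu\in\Theta$, then (6) also gives

$$E\big[\Lambda(A^*)-\|Y_{S^c}\|^2\big]=E\|Y_{S\setminus A^*}\|^2+\operatorname{pen}(A^*)\le K+\frac{M+9KL+2K/\delta}{1-2\delta}. \tag{18}$$

**Proof of Proposition 3.5.** Here $|S|\le K$, so (17) and Jensen's inequality give $EG\le4K\log2\le3K$. The bound on the false positives follows from (15).

Use $\Lambda(\widehat A)\le\Lambda(A^*)$ in (16). By (18), (3) and $(1-2\delta)^{-1}\le1+4\delta$,

$$E\|Y_{\widehat A}-Y_S\|^2\le M+C\sqrt{MK}.$$

Since $E\|Y_S-\mu\|^2\le K\le2M$, Minkowski's inequality completes the proof. □

**Proof of Proposition 3.6.** Let $\mu\in\Theta_j$, and let $G_h$ be the variable $G$ for the criterion $\Lambda_h$. The number of subsets of $S$ of size at most $K_h$ is at most $\delta_h^{-K_h}(1+\delta_h)^{|S|}$. By (17),

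$$Ee^{G_h/2}\le(2/\delta_h)^{K_h}e^{\delta_h|S|}.$$

Using $x_+\le e^x$ and $2/\delta_h\ge8$, we find

$$E\Big(\frac{2G_h}{\delta_h}-4|S|-c_h\Big)_+\le\frac4{\delta_h}Ee^{G_h/2-\delta_h|S|-\delta_hc_h/4}\le\frac4{\delta_h}\Big(\frac2{\delta_h}\Big)^{K_h-2\bar K_h}\le\frac1{4h^2}.$$

Apply (16) to the selected criterion. Then use $\Lambda_{\widehat\jmath}(\widehat A)+c_{\widehat\jmath}\le\Lambda_j(A^*)+c_j$, with $A^*$ chosen for $\Theta_j$. Summing the last display over $h$ gives

$$E\|Y_{\widehat A}-Y_S\|^2\le E\big[\Lambda_j(A^*)-\|Y_{S^c}\|^2\big]+c_j+4K_j+1.$$

We have $\log(2/\delta_j)\le3\bar L_j$. Together with (3), this shows that $c_j$, $\delta_jM_j$, $K_j/\delta_j$, $K_jL_j$ and $1$ are all at most $C\bar\Delta_j$. By (18), the right side is at most $M_j+C\bar\Delta_j$. Minkowski's inequality finishes the proof as before. □

## D Proof of Proposition 5.1

Fix $0<\delta\le1/4$. All remainders below are for fixed δ and are uniform over Θ. Write $P_A$ for the projection onto the span of the columns of $X$ indexed by $A$.

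**Lower bound.** Take $t$ from (8) with $\gamma=1$. Its norm is a 1-Lipschitz function of ξ, and so has variance at most one by the Gaussian Poincaré inequality. Since $M\to\infty$, it follows that $\|t\|^2/M\to1$ in probability.

Multiply $t$ by $1\wedge(\sqrt M/\|t\|)$, and then set all entries below one to zero. The resulting $\theta\in\Theta$ has support $S\in\mathcal F$ and satisfies

$$0\le\theta_i\le|\xi_i|,\qquad\|\theta\|^2\le M,\qquad E\|X\theta\|^2=(1+o(1))M.$$

We apply (9) to $X\theta$, with $s=1-\delta$ and $Y=\sqrt sX\theta+Z$. Jensen's inequality over $(I-P_S)Z$ gives

$$D(s)\le E\log E'\exp\big(v^TY-\|v\|^2/2\big),\qquad v=\sqrt sP_SX\theta'.$$

For disjoint $A,B\in\mathcal F$, Assumption (A3) implies $\|P_AXb_B\|\le\rho(1-\rho)^{-1/2}\|b_B\|$, which is eventually at most $2\rho\|b_B\|$. Put $A=S\cap S'$ and $U=3\rho\sqrt M+\|P_SZ\|$. Then

$$\|(I-P_A)v\|\le U,\qquad\|P_AY\|\le\sqrt s\|\theta_A\|+U,\qquad\|P_SY\|\le\sqrt M+U.$$

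Hence

$$v^TY-\tfrac12\|v\|^2\le\tfrac12\|P_AY\|^2+U\|P_SY\|\le\tfrac s2\|\xi_{S'}\|^2+2U\sqrt M+2U^2.$$

The variable $U$ does not involve $\theta'$, and $EU^2\le18\rho^2M+2K=o(M)$. As in Appendix A,

$$D(s)\le\tfrac K2\log(1/\delta)+o(M)=o(M).$$

By (9), $\liminf R_X/M\ge1-2\delta$.

**Upper bound.** We use the following result of Birgé and Massart [4]. Given finitely many subspaces $\mathcal V_A$ and weights $x_A\ge0$ with $\sum_Ae^{-x_A}\le1$, a penalised least squares estimator with values in $\bigcup_A\mathcal V_A$ has risk at most

$$C\min_A\big\{\operatorname{dist}^2(\mu,\mathcal V_A)+\dim\mathcal V_A+x_A+1\big\}.$$

Apply it to the column spaces of the models with $Q(A)>0$, using $x_A=\ell(A)/2+K\log2$. Let $S=S_\beta$. By (6), (A3) and (A4), we obtain a pilot $\widetilde\beta$ with support in $\mathcal F$ and $E\|\widetilde\beta-\beta_S\|^2=O(M)$. Its debiased version is

$$\widetilde Y=\widetilde\beta+X^T(Y-X\widetilde\beta)=\beta_S+\zeta+d,$$

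where $\zeta=X^TZ$ and $d=(I-X^TX)(\widetilde\beta-\beta_S)+X^TX\beta_{S^c}$. By (A3),

$$d_*=\max_{A\in\mathcal F}\|d_A\|\le\rho\|\widetilde\beta-\beta_S\|+\sqrt{1+\rho}\,\|X\beta_{S^c}\|.$$

So $Ed_*^2=o(M)$, and therefore $E\|\widetilde Y_S-\beta_S\|^2=o(M)$.

Select $\widehat A$ by applying (7) to $\widetilde Y$. For $F\in\mathcal F$ disjoint from $S$,

$$(1-\delta)\|\widetilde Y_F\|^2\le(1-\delta/2)\|\zeta_F\|^2+2d_*^2/\delta.$$

The covariance matrix of $\zeta_F$ has norm at most $1+\rho$. Once $\rho\le\delta/4$, this gives

$$Ee^{(1-\delta/2)\|\zeta_F\|^2/2}\le(4/\delta)^{|F|/2}\le e^{|F|/\delta}.$$

The summation in (17) now yields $EG\le3K+2Ed_*^2/\delta=o(M)$. By (16) and (6),

$$E\|\widetilde Y_{\widehat A}-\widetilde Y_S\|^2\le E\|\widetilde Y_{S\setminus A^*}\|^2+\operatorname{pen}(A^*)+o(M)\le\frac{M}{1-2\delta}+o(M).$$

Finally,

$$\|X\widetilde Y_{\widehat A}-X\beta\|\le\sqrt{1+\rho}\,\|\widetilde Y_{\widehat A}-\beta_S\|+\|X\beta_{S^c}\|,$$

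so $\limsup R_X/M\le(1-2\delta)^{-1}$. Letting $\delta\to0$ in the two bounds completes the proof. □
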